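\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\DA}{\mathcal{D}A}
\newcommand{\GG}{\underline{\underline{\Gamma}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of Bouleau's density formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

Bouleau has expressed the density of a real random variable $X$, in general as an
increasing limit, through the square field operator and the generator of a local
Dirichlet form. We prove his theorem, under its original hypotheses, from one identity.
Read at a fixed point, the identity gives the monotonicity; integrated over an interval,
it gives the density. Nothing needs to be known beforehand about the law of $X$.
We also restore a missing term in his expansion of the bias of a kernel estimator.

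\medskip
\noindent{\bf R\'esum\'e}

Bouleau a exprim\'e la densit\'e d'une variable r\'eelle $X$, en g\'en\'eral comme limite
croissante, au moyen du carr\'e du champ et du g\'en\'erateur d'une forme de Dirichlet
locale. Nous d\'eduisons son th\'eor\`eme d'une seule identit\'e, sans \'etude
pr\'ealable de la loi de $X$. Nous r\'etablissons aussi un terme manquant dans son
d\'eveloppement du biais d'un estimateur \`a noyau.

\section{Introduction}

A density which is written as an expectation can be simulated without any smoothing.
Bouleau obtained such a representation for local Dirichlet forms in [1, Theorem 3.1],
and gave the full proof in [2, Proposition 4]. Much of that proof is spent on showing that
certain weighted laws of $X$ have continuous densities, so that a kernel may be shrunk to
a point and inequalities valid almost everywhere may be extended to every point.
Section 2 gives a proof in which this preparation is unnecessary, and ends with a
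comparison with earlier arguments. Section 3 is independent of it and corrects the other
theorem of [1].

Throughout, $(\Omega,\mathcal{A},\PP,\DD,\Gamma)$ is an error structure (cf [3], [4]).
Thus $\mathcal{E}[U,V]=\frac12\EE\,\Gamma[U,V]$ is a local Dirichlet form on $L^2(\PP)$,
its domain $\DD$ contains the constants, and $\Gamma$ maps $\DD\times\DD$ into $L^1$.
We write $\Gamma[U]=\Gamma[U,U]$, and $(A,\DA)$ for the generator. Only two rules are used.
The first is the definition of $A$:
\begin{equation}\label{dual}
\EE\big[\Gamma[X,V]+2VA[X]\big]=0\qquad(X\in\DA,\ V\in\DD).
\end{equation}
The second is the chain rule, an axiom of error structures: if $U\in\DD^m$ and
$\Phi$ is $\mathcal{C}^1$ and Lipschitz on $\RR^m$, then $\Phi(U)\in\DD$ and
\begin{equation}\label{chain}
\Gamma[X,\Phi(U)]=\sum_i\partial_i\Phi(U)\,\Gamma[X,U_i]\qquad(X\in\DD).
\end{equation}
Since $\Phi$ may be modified outside the range of $U$, this covers the product of two
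bounded elements of $\DD$. It also covers $1/(\varepsilon+U)$ and $U/(1+\varepsilon U)$
when $U\geq0$ and $\varepsilon>0$.

\medskip
\noindent Example 1. The unit interval.

On $([0,1],dx)$ take the closure of $\Gamma[u]=x^2(1-x)^2u'^2$, $u\in\mathcal{C}^1$
(cf [1]). The variable $X(x)=x$ belongs to $\DA$, and $\Gamma[X]$ belongs to $\DD$ and is
a.s.\ positive. Its density has no continuous version, so the two parts of Theorem 2.1
below describe different situations.

\medskip
\noindent Example 2. The Gaussian plane.

On $\RR^2$, with independent standard Gaussian coordinates $\xi_1,\xi_2$, take
$\Gamma[u]=(\partial_1u)^2$, so that $A[u]=\frac12(\partial_1^2u-\xi_1\partial_1u)$.
For $X=\xi_1+\xi_2$ we get $\Gamma[X]=1$ and $A[X]=-\xi_1/2$. This variable will serve as
a test in section 3.

\section{Obtaining the density}

For a real variable $X\in\DA$ we put, whenever these expressions make sense,
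$$
Z_\varepsilon=\frac1{\varepsilon+\Gamma[X]},\qquad
H_\varepsilon=\Gamma[X,Z_\varepsilon]+2Z_\varepsilon A[X],\qquad
f_\varepsilon(x)=\frac12\,\EE\big[\sign(x-X)H_\varepsilon\big],
$$
with $\sign(0)=0$. Note that $H_\varepsilon\in L^1$ as soon as $Z_\varepsilon\in\DD$.

\medskip
\noindent{\bf Theorem 2.1} (Bouleau [1, Theorem 3.1])
{\it Let $X\in\DA$ satisfy $\Gamma[X]\in\DD$ and $\Gamma[X]>0$ a.s.

a) For every $x$, $f_\varepsilon(x)$ increases to a limit $\tilde f(x)\in[0,\infty]$ as
$\varepsilon\downarrow0$. The function $\tilde f$ is a lower semicontinuous density
of $X$.

b) If moreover $1/\Gamma[X]\in\DD$, this density is absolutely continuous, and for
every $x$}
$$
\tilde f(x)=f_0(x)=\frac12\,\EE\Big[\sign(x-X)
\Big(\Gamma\Big[X,\frac1{\Gamma[X]}\Big]+\frac{2A[X]}{\Gamma[X]}\Big)\Big].
$$

\noindent{\it Proof.} a) The increasing functions $s_n(t)=\frac1\pi\arctan(nt)$ are
bounded by $\frac12$ and tend to $\frac12\sign(t)$ for every $t$. For $\varepsilon>0$,
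both $s_n(x-X)$ and $Z_\varepsilon$ are bounded elements of $\DD$. Taking their product
as $V$ in \eqref{dual} and expanding by \eqref{chain}, we get
\begin{equation}\label{key}
\EE\Big[s_n'(x-X)\,\frac{\Gamma[X]}{\varepsilon+\Gamma[X]}\Big]
=\EE\big[s_n(x-X)H_\varepsilon\big].
\end{equation}

Fix $x$. The right side is bounded by $\EE|H_\varepsilon|$ and tends to
$f_\varepsilon(x)$ as $n\to\infty$. The left side is nonnegative and increases when
$\varepsilon$ decreases. The same is therefore true of $f_\varepsilon(x)$, and
$\tilde f(x)$ exists.

Now integrate \eqref{key} over $x\in[p,q]$, where $p<q$. This replaces $s_n'(x-X)$ by
$s_n(q-X)-s_n(p-X)$. Letting $n\to\infty$ (bounded convergence), then
$\varepsilon\downarrow0$ (monotone convergence), we obtain
\begin{equation}\label{law}
\PP(p<X<q)+\tfrac12\,\PP(X\in\{p,q\})=\int_p^q\tilde f(x)\,dx .
\end{equation}
In particular the integral is finite, so it tends to $0$ as $q\downarrow p$. Hence $X$ has
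no atom, and \eqref{law} says that $\tilde f$ is its density.

It follows that
\begin{equation}\label{incr}
f_\varepsilon(q)-f_\varepsilon(p)=\EE\big[1_{\{p<X\leq q\}}H_\varepsilon\big],
\end{equation}
and that the finite signed measure $B\mapsto\EE[1_{\{X\in B\}}H_\varepsilon]$ vanishes on
Lebesgue null sets. So $f_\varepsilon$ is absolutely continuous, and
$\tilde f=\sup_{\varepsilon>0}f_\varepsilon$ is lower semicontinuous.

\smallskip
b) Here $Z_0\in\DD$ and $Z_\varepsilon=Z_0/(1+\varepsilon Z_0)$. By \eqref{chain} and
dominated convergence,
$$
H_\varepsilon=\frac{\Gamma[X,Z_0]}{(1+\varepsilon Z_0)^2}
+\frac{2Z_0A[X]}{1+\varepsilon Z_0}\ \longrightarrow\ H_0\quad\mbox{in }L^1 .
$$
Thus $\tilde f=f_0$ everywhere. The argument based on \eqref{incr} used only
$H_\varepsilon\in L^1$, so it shows that $f_0$ is absolutely continuous too.
\hfill$\square$

\medskip
The same lines give a little more than the statement.

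\smallskip
(i) The hypothesis $\Gamma[X]\in\DD$ served only to ensure that $Z_\varepsilon\in\DD$,
which also follows from $Z_0\in\DD$. It may therefore be dropped in b).

\smallskip
(ii) The positivity of $\Gamma[X]$ was not used for the monotonicity. Without it, $X$ may
have atoms, but $f_\varepsilon$ still increases at every point. Relation \eqref{law} then
holds with $\PP$ restricted to $\{\Gamma[X]>0\}$, so $\tilde f$ is a density of the
measure $\PP(X\in\cdot\,,\ \Gamma[X]>0)$.

\smallskip
(iii) In case b), let $G\in\DD\cap L^\infty$ and replace $Z_\varepsilon$ by
$GZ_\varepsilon$ in the choice of $V$. The left side of \eqref{key} gains a factor $G$
under the expectation, and $H_\varepsilon$ becomes
$GH_\varepsilon+Z_\varepsilon\Gamma[X,G]$. This converges in $L^1$ as
$\varepsilon\downarrow0$, because
$|Z_\varepsilon\Gamma[X,G]|\leq\sqrt{Z_0\Gamma[G]}\in L^1$. Integrating over intervals as
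before, we find the formula for conditional expectations:
$$
\tilde f(x)\,\EE[G\,|\,X=x]
=\frac12\,\EE\big[\sign(x-X)\big(GH_0+Z_0\Gamma[X,G]\big)\big]\qquad dx\mbox{-a.e.}
$$
The boundedness of $1/\Gamma[X]$, assumed in [2, Proposition 5 b)], is not needed.

\medskip
\noindent{\bf Comment.} The integration by parts \eqref{key}, and the use of a smoothed
sign in it, are Bouleau's. The simplification lies in what is done with them. In [2], the
only complete proof of the theorem that we know of, the identity is derived from the
second order calculus for $A$, and the limit is evaluated on the kernel side at a fixed
$x$. This requires a continuous density in advance, which is obtained by conditioning on
$X$ and using twice a derivative in the sense of distributions. Monotonicity is then
proved almost everywhere and extended by continuity, and the argument is run again for b).
None of these steps occurs above.

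The closest other arguments come from Malliavin calculus. On the Wiener space, the
analogue of the formula in b) is classically obtained by integrating by parts against a
general test function, approximating indicators and applying Fubini's theorem
(cf [5, Proposition 2.1.1], and [8] for diffusion generators under stronger moment
assumptions). Bally and Caramellino give an almost everywhere representation for weighted
laws in [6, Theorem 1], and obtain lower semicontinuous densities by localisation in [7].
These ideas can be assembled into a proof of Theorem 2.1 which is shorter than that of [2].
One identifies $f_\varepsilon$ as a density of $X$ under
$\Gamma[X]Z_\varepsilon\cdot\PP$, transfers null sets from this measure to $\PP$ to get
the continuity of $f_\varepsilon$, and uses the continuity to extend the monotonicity from
almost every point to every point. Our saving over this route is smaller than over [2].
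The integration in $x$ is common to both, but the transfer and the extension disappear,
and one explicit sequence replaces the general test functions.

The two devices which allow this are classical. Reading an inequality off an increasing
approximation of the sign is the idea behind Kato's inequality [9]. Integrating over an
interval before shrinking the kernel is how the Stieltjes inversion formula is proved.

\section{Correcting the bias expansion}

The limit stated in [1, Theorem 2.2] and [2, Proposition 2] lacks a term of order four.
We prove a corrected statement. So that this term makes sense, we assume one more
derivative than [1], and a second moment for the matrix
$\GG[X]=(\Gamma[X_i,X_j])_{i,j}$.

Let $g(\cdot,\Sigma)$ be the centered Gaussian density on $\RR^d$ with covariance
$\Sigma$. For a function $\eta(x,\gamma,a)$ put
$$
L\eta=-\sum_ia_i\,\partial_{x_i}\eta
+\frac12\sum_{i,j}\gamma_{ij}\,\partial_{x_i}\partial_{x_j}\eta .
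$$

\noindent{\bf Proposition 3.1} {\it Let $X\in(\DA)^d$, with $\GG[X]$ square integrable
and a.s.\ invertible, and let $\mu$ be the law of $(\GG[X],A[X])$. Assume that, given
$(\GG[X],A[X])=(\gamma,a)$, the variable $X$ has a density $\eta(\cdot,\gamma,a)$ of class
$\mathcal{C}^4$ whose derivatives of orders $0$ to $4$ are bounded uniformly in
$(x,\gamma,a)$. Let $f=\int\eta\,d\mu$ be the density of $X$. Then for every $x$}
$$
\lim_{\varepsilon\downarrow0}\frac1{\varepsilon^2}
\Big(\EE\,g\big(x-X-\varepsilon A[X],\varepsilon\GG[X]\big)-f(x)\Big)
=\frac12\int L^2\eta(x,\gamma,a)\,\mu(d\gamma,da).
$$

\noindent{\it Proof.} For fixed $(\gamma,a)$ let
$Q_th(x)=\EE\,h(x-ta+\sqrt\gamma\,B_t)$, where $B$ is a standard Brownian motion in
$\RR^d$. By conditioning, the expectation in the statement equals
$\int Q_\varepsilon\eta\,d\mu$. It\^o's formula gives $Q_th=h+\int_0^tQ_sLh\,ds$ for
$h\in\mathcal{C}^2_b$. Applying this to $\eta$ and then to $L\eta$, we get
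$$
Q_\varepsilon\eta=\eta+\varepsilon L\eta
+\varepsilon^2\int_0^1(1-t)\,Q_{\varepsilon t}L^2\eta\;dt .
$$
We integrate with respect to $\mu$. As in [2, Lemma 1], the term in $\varepsilon$
disappears. Indeed $\int L\eta\,d\mu$ is continuous in $x$, and by integration by parts in
$x$ and \eqref{chain} its integral against any $\varphi\in\mathcal{C}_c^\infty(\RR^d)$ is
$$
\frac12\sum_i\EE\big[\Gamma[X_i,\partial_i\varphi(X)]
+2\,\partial_i\varphi(X)A[X_i]\big],
$$
which is zero by \eqref{dual}. Finally, $L^2\eta$ is continuous in $x$ and bounded by
$C(|a|^2+|\gamma|^2)\in L^1(\mu)$, so dominated convergence applies to the last term.
\hfill$\square$

\medskip
Expanding $\frac12L^2\eta$ produces the two terms printed in [1], together with
$\frac18(\sum_{i,j}\gamma_{ij}\partial_{x_i}\partial_{x_j})^2\eta$. This last term cannot
be left out. In Example 2 we have $\eta(x,1,a)=g(x+2a,1)$ and $f=g(\cdot,2)$, and the
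hypotheses of both statements hold. Since
$(1-\varepsilon/2)^2+1+\varepsilon=2+\varepsilon^2/4$, the expectation equals
$g(x,2+\varepsilon^2/4)$, and the limit is $f''(x)/8$. The additional term contributes
$f^{(4)}(x)/8$, so the expression in [1] equals $(f''(x)-f^{(4)}(x))/8$. The two values
differ at $x=0$.

\end{document}
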